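# A Sharp Buffer-Size Threshold for Deterministic Asynchronous Shortest-Path over Non-Atomic One-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Bianchi and Dörfler proved that asynchronous Adaptive Bellman–Ford tolerates race conditions: its convergence time is linear in the asynchrony measure $P$, and its ultimate error is independent of $P$. Their instructions move a whole number at once. We determine how far these guarantees extend when a buffer has $b$ cells with $q$ values each, copied separately and without acknowledgement. We consider directed graphs with positive integer weights, distances at most $K$, and no noise.

If $K\le b(q-1)+1$, unary coding gives convergence within $PK$ steps. For larger $K$, every deterministic anonymous protocol can have error at least $(K-b(q-1)-1)/2$ after a time superlinear in $P$, even if it knows $P$ and has unlimited memory. Every fixed finite-state protocol of this kind has that error infinitely often in some execution with finite $P$. The error value is best possible. For Bellman–Ford itself, with binary cells and equal Read, Update and Write windows, we also find the buffer length required at a given $P$ up to a factor $O(\log P)$.

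## 1 Introduction

Distance estimation underlies routing and coordination in networks that have no common clock. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with weights $e_{ij}>0$ and source set $S$. Agent $i$ receives information from $\mathcal N(i)=\{j:(i,j)\in\mathcal E\}$.

**Problem 1.1.** Starting from an arbitrary state, each agent $i$ must find the length $d_i^*$ of a shortest path from $i$ to $S$.

The Adaptive Bellman–Ford (ABF) algorithm solves this problem by repeating

$$d_i\leftarrow 0\quad(i\in S),\qquad d_i\leftarrow\min_{j\in\mathcal N(i)}(d_j+e_{ij})\quad(i\notin S).$$

Its asynchronous convergence goes back to Bertsekas [2, 3], and Mo, Dasgupta and Beal [4] bounded its synchronous convergence time and error. Miller, Bianchi and Dörfler [1] extended these bounds to a model in which Read, Update and Write instructions race in arbitrary order. Asynchrony multiplies the time bounds by a measure $P$ and leaves the ultimate error bounds unchanged.

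The races in [1] occur between whole numbers. A number that occupies several memory words, wires or packets can also be *torn*, with its parts sampled at different times. We ask how far the results of [1] extend to these races, allowing any number representation and any deterministic anonymous algorithm.

Torn values are a classical subject in shared memory [5, 6]. Berger, Keidar and Spiegelman [7] and Wei [8] proved exponential space bounds for registers whose readers cannot signal the writer. The closest result to ours is Wei's: an obstruction-free $K$-valued regular register with such a reader needs at least $(K-1)/(q-1)$ cells with $q$ values each. We obtain the same count, and we use Wei's idea of charging one cell symbol to each value.

The register bound does not apply to Problem 1.1. Its adversary chooses the values written and needs only one incorrect read. A shortest-path protocol generates its own messages and may misread them many times before converging. Indeed, $O(\log K)$ bits suffice on acyclic graphs (Remark 3.7), and self-stabilizing token rings tolerate non-atomic registers of logarithmic length [9, 10]. We therefore have to make an arbitrary protocol regenerate its own errors.

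Two other lines of work are related. Bund, Lenzen and Medina [11] bound the rate of number codes that preserve precision under uncertain bits. Nested product sets characterize totally asynchronous convergence on finite domains [3, 12], in a model that permits out-of-order delivery. Our protocols may change their encoding with their history, and our buffers never reorder the values of a cell.

**Contributions:** Let buffers have $b$ cells with $q$ values each, and put $h=b(q-1)$. For positive integer weights and distances at most $K$, we prove the following.

- A deterministic anonymous protocol can converge in time linear in $P$ on directed graphs if and only if $K\le h+1$. Above this threshold the time is $\Omega(P^{1+1/(h+1)})$, for fixed $b,q,K$ and equal windows, even with known $P$ and unlimited memory. Atomic transfers would support $K=q^b$.
- Among finite-state protocols of this kind, the best ultimate error bound independent of $P$ is exactly $\max\{0,(K-h-1)/2\}$, with no noise present.
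- For ABF with a fixed binary code and three windows of length $p\ge7$, the least buffer length that ensures convergence is $\Omega(\min\{K,p^2\log K/\log p\})$ and $O(\min\{K,p^2\log K\})$.

Section 2 describes the model. Sections 3 and 4 treat convergence time and ultimate error. Section 5 treats codes for a given $P$, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Asynchronous Execution

Let $b\ge1$, $q\ge2$ and $\Sigma=\{0,\dots,q-1\}$. A *word* is an element $w\in\Sigma^b$, and $w[r]$ is its $r$-th cell. Every edge $(i,j)$ has an outbox $m_{ij}$ and an inbox $y_{ij}$, each holding one word.

**Definition 2.1.** The *type* of agent $i$ records whether $i\in S$ and lists the weights $e_{ij}$ in a fixed, arbitrary order. A *protocol* assigns to every type a state set $X$, an update map $F$, a word map $\mu:X\to\Sigma^b$ and an estimate map $\delta:X\to\mathbb R$. It is *finite-state* if every $X$ is finite.

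Protocols are thus deterministic and anonymous. They may depend on $b,q,K$. An agent in state $\xi_i$ *exposes* the word $\mu(\xi_i)$ and has estimate $d_i=\delta(\xi_i)$. The instructions are

$$
\begin{aligned}
\text{Read}(i,j,r):&\quad y_{ij}[r]\leftarrow m_{ij}[r],\\
\text{Update}(i):&\quad \xi_i\leftarrow F\big(\xi_i,(y_{ij})_{j\in\mathcal N(i)}\big),\\
\text{Write}(i,j,r):&\quad m_{ij}[r]\leftarrow\mu(\xi_j)[r].
\end{aligned}
$$

To Read or Write an *edge* means to do so for all its cells. At each step $t=1,2,\dots$, a queue of distinct instructions is executed in arbitrary order. As in [1], an agent observes neither the time nor the progress of transfers. The case $b=1$ has the atomic transfers of [1].

Initial states and buffer contents are arbitrary. The error after step $t$ is

$$\operatorname{err}(t)=\max_{i\in\mathcal V}|d_i(t)-d_i^*|.$$

Convergence refers only to the estimates, so the words may keep changing.

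**Example 2.2.** Two agents are joined in both directions by edges of weight 1, and each has an edge of weight 99 to a source. They run ABF with two decimal digits. Every instruction occurs at every step, normally in the order Update, Write, Read.

Suppose both estimates, and the buffers between the two agents, hold 19. In the next step, Write the tens digits before the Updates. The estimates become 20, but the inboxes receive 10. Nine normal steps restore the starting state. The estimates can thus cycle through $11,\dots,20$ forever, although both distances are 99.

### 2.2 Assumptions

- **A1.** The graph is finite and simple, its weights are positive integers, and $d_i^*\le K$ for every $i$.
- **A2.** There are integers $P_{\mathcal R},P_{\mathcal U},P_{\mathcal W}\ge1$ such that each Read, Update and Write instruction occurs in every window of $P_{\mathcal R}$, $P_{\mathcal U}$ and $P_{\mathcal W}$ consecutive steps, respectively.

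The asynchrony measure is $P=P_{\mathcal R}+P_{\mathcal U}+P_{\mathcal W}$. A *$p$-schedule* satisfies A2 with all three windows equal to $p$, so that $P=3p$. Throughout, $h=b(q-1)$.

## 3 Finite-Time Convergence Bounds

### 3.1 Mixtures and Safe Codes

The *symbols* of a word $w$ are the $b$ pairs $(r,w[r])$. There are $bq=b+h$ possible symbols. A word is a *mixture* of a set of words if each of its symbols belongs to one of them.

**Definition 3.1.** A *code with $C$ values* consists of maps $E:\{0,\dots,C-1\}\to\Sigma^b$ and $\operatorname{Dec}:\Sigma^b\to\{0,\dots,C-1\}$ with $\operatorname{Dec}(E(v))=v$. It is *$c$-safe* if $\operatorname{Dec}(w)\ge\min A$ whenever $1\le|A|\le c$ and $w$ is a mixture of $E(A)$.

In *coded ABF*, agent $i$ has state $d_i\in\{0,\dots,C\}$ and exposes $E(\min\{d_i,C-1\})$. Sources Update to 0. The other agents use

$$d_i\leftarrow\min\Big\{C,\ \min_{j\in\mathcal N(i)}\big(\operatorname{Dec}(y_{ij})+e_{ij}\big)\Big\}.$$

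**Lemma 3.2.** Under A1–A2, coded ABF with a $(P+1)$-safe code satisfies $d_i(t)=\min\{d_i^*,C\}$ for all $i$ and all $t\ge PC$.

*Proof.* See Appendix A. ∎

For $C\le h+1$, the *unary code* is

$$E(v)[r]=\min\{q-1,\max\{0,v-(r-1)(q-1)\}\},\qquad \operatorname{Dec}(w)=\min\Big\{C-1,\sum_r w[r]\Big\}.$$

Every cell is nondecreasing in $v$, so this code is $c$-safe for all $c$. If $K\le h+1$, taking $C=K$ gives convergence within $PK$ steps. This equals the underestimate bound of [1] for least weight 1, largest distance $K$ and initial estimates 0.

### 3.2 The Lower Bound

No protocol extends the range of the unary code while keeping a time bound linear in $P$.

**Theorem 3.3.** Let $K\ge h+2$, and let $M\ge1$ and $p\ge 6K(6bM)^{h+1}$ be integers. For every protocol, including one that depends on $p$ and has infinite state sets, there are a graph satisfying A1, an initial condition and a $p$-schedule such that

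$$\operatorname{err}(t)\ge\frac{K-h-1}{2}\qquad\text{for some }t>(M-1)\lfloor p/2\rfloor .$$

The graph has unit weights and at most $(2b(h+1)+1)(Kq^b+1)$ agents.

*Proof.* See Appendix B. ∎

**Corollary 3.4.** Fix $b,q,K$. The following are equivalent:

1. $K\le h+1$.
2. There are protocols $\Pi_1,\Pi_2,\dots$ and constants $C_{\mathcal G}$ such that, on every graph $\mathcal G$ satisfying A1, $\Pi_p$ converges within $C_{\mathcal G}\,p$ steps from every initial condition and under every $p$-schedule.

If $K\ge h+2$, the worst-case convergence time is $\Omega(p^{1+1/(h+1)})$.

*Proof.* The unary code shows that 1 implies 2. If $K\ge h+2$, apply Theorem 3.3 for large $p$ with $M=\lfloor (p/6K)^{1/(h+1)}/(6b)\rfloor$. Its graphs belong to a finite family independent of $p$, on which the constants $C_{\mathcal G}$ would be bounded. ∎

**Remark 3.5 (Order of transfers).** In the executions of Theorem 3.3, every outbox is Written in the cell order $1,\dots,b$, and only completed copies are Read. Any other fixed order would work as well. Prescribing the order of the digits, as in [5], therefore does not avoid the bound.

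**Remark 3.6 (Identifiers).** Theorem 3.3 also holds if an agent's program may depend on its own unique identifier, drawn from an infinite set. Define the *behavior* of a state by recording, after each sequence of at most $Mp$ inbox tuples, the exposed word and whether the estimate is below $(K+h+1)/2$. Appendix B uses two agent types, and each has finitely many possible behaviors. Hence infinitely many identifiers have the same sets of behaviors for both types. The executions built for one such program can be replayed with distinct identifiers, by choosing initial states with matching behaviors.

**Remark 3.7 (When short buffers suffice).** On an acyclic graph, coded ABF converges with any code with $K$ values, by induction in topological order. Thus $K\le q^b$ suffices there.

On general graphs, a protocol that knows $P$ can act on only every $P$-th Update. An inbox then mixes at most two codewords. With the $2$-safe code of Appendix C, the proof of Lemma 3.2 gives convergence within $K(P_{\mathcal R}+P_{\mathcal W}+PP_{\mathcal U})$ steps using $O(\log K)$ bits.

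## 4 Robustness

The ultimate bounds of [1] hold for every $P$ and vanish with the noise. Under non-atomic transfers, an error can remain even when the noise is zero.

**Theorem 4.1.** Consider the numbers $B$ for which a single finite-state protocol guarantees $\limsup_{t\to\infty}\operatorname{err}(t)\le B$ in all executions satisfying A1–A2, whatever the window lengths. The least such number is

$$B^*=\max\Big\{0,\frac{K-h-1}{2}\Big\}.$$

The lower bound already holds on unit-weight graphs.

*Proof.* Run unary ABF with $C=\min\{K,h+1\}$, and report the estimate $(K+C)/2$ in state $C$. By Lemma 3.2, the error is at most $(K-C)/2=B^*$ from time $PC$ onward. The lower bound is proved in Appendix B. ∎

**Example 4.2.** A 32-bit buffer supports $K=2^{32}$ when copied atomically. The threshold $h+1$ is $131071$ when it is copied in halves, $1021$ when copied in bytes, and $33$ when copied in bits. With bytes and $K=10^6$, we have $B^*=499489.5$. Guessing $K/2$ without any communication guarantees error $500000$.

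## 5 Codes for a Given Asynchrony Measure

Theorem 3.3 uses a very large $P$ because it covers all protocols. For ABF itself, unary length is already necessary, up to a constant factor, when $P$ is of order $\sqrt K$.

Let $q=2$. Define $\beta(K,p)$ as the least $b$ for which some code with $K$ values makes coded ABF converge on every graph satisfying A1, from every initial condition and under every $p$-schedule.

**Theorem 5.1.** For $K\ge2$, $p\ge7$ and $s=\lfloor(p-5)/2\rfloor$,

$$\min\Big\{\frac K{12},\ \frac{s^2\ln K}{8\ln(es^2)}\Big\}\ \le\ \beta(K,p)\ \le\ \min\big\{K-1,\ \lceil e(3p+2)^2\ln K\rceil\big\}.$$

The codes in the upper bound give convergence within $PK$ steps. Every code shorter than the lower bound fails to converge on a graph with at most $p-2$ agents.

*Proof.* See Appendix C. ∎

The proof shows that convergence requires an ordered version of the cover-free, or frameproof, property [14, 17]. The classical bounds for cover-free families [15, 16] leave the same logarithmic gap.

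## 6 Conclusion

For deterministic anonymous protocols on directed graphs, the linear dependence on $P$ found in [1] survives non-atomic transfers exactly up to distance $b(q-1)+1$. For finite-state protocols, the same threshold determines the best ultimate error independent of $P$.

The exact time exponent above the threshold remains open, as does the logarithmic factor in Theorem 5.1. Our lower bounds do not cover randomized protocols, identifiers from a small set, or protocols that may assume bidirectional links.

## Appendix A. Proof of Lemma 3.2: Convergence with Safe Codes

Consider an Update at step $t>P_{\mathcal R}+P_{\mathcal W}$. By A2, each cell of $y_{ij}$ comes from a Write in steps $t-P_{\mathcal R}-P_{\mathcal W},\dots,t$. Agent $j$ Updates at most once per step. Hence $y_{ij}$ is a mixture of the words exposed by the states $d_j(t')$ with

$$t-P_{\mathcal R}-P_{\mathcal W}-1\le t'\le t.$$

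There are at most $P+1$ such states.

We prove by induction on $v=0,\dots,C$ that

$$\min\{d_i(t),v\}=\min\{d_i^*,v\}\qquad\text{for all }i\text{ and }t\ge vP.\tag{1}$$

The case $v=0$ is trivial. Assume (1) for some $v<C$, and consider an Update at step $t\ge vP+P_{\mathcal R}+P_{\mathcal W}+1$.

If $d_j^*<v$, all the states above equal $d_j^*$, so $y_{ij}=E(d_j^*)$. Otherwise they all expose values at least $v$, and safety gives $\operatorname{Dec}(y_{ij})\ge v$. Since $e_{ij}\ge1$, the new estimate satisfies $\min\{d_i,v+1\}=\min\{d_i^*,v+1\}$.

Every agent performs such an Update by step $(v+1)P$. This completes the induction, and the case $v=C$ is the lemma. ∎

## Appendix B. Proof of Theorems 3.3 and 4.1: Lower Bounds

Fix a protocol and $K,M,p$ as in Theorem 3.3. Put

$$L=\lfloor p/2\rfloor\ge3K(6bM)^{h+1},\qquad \kappa=2b(h+1)+1.$$

Since $q\le2^{q-1}$, we have $q^b\le2^h$ and $Mq^b\le L$.

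All graphs below have unit weights. Sources have no neighbors. Every other agent has exactly $\kappa$ edges to neighbors, called *ports* $0,\dots,\kappa-1$. Thus only two types occur.

Divide time into *slots* of $L$ steps. If every instruction occurs in every slot, the schedule is a $p$-schedule. It suffices to specify $M$ slots, since afterwards every instruction can be executed at every step.

**Proposition B.1.** There are a state $\xi$ and two executions under $p$-schedules, on graphs satisfying A1 with at most $\kappa(Kq^b+1)$ agents, with the following property. An agent at distance $h+1$ in the first, and an agent at distance $K$ in the second, are each in state $\xi$ at some time greater than $(M-1)L$. If the protocol is finite-state and $M$ is sufficiently large, both agents can be made to visit $\xi$ infinitely often.

The estimate $\delta(\xi)$ differs from either $h+1$ or $K$ by at least $(K-h-1)/2$. The proposition therefore implies Theorem 3.3 and the lower bound of Theorem 4.1, which is trivial for $K\le h+1$.

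### B.1 Words That an Acyclic Graph Can Supply

To *settle* an agent, keep its inboxes fixed and Update it until some word has been exposed $M$ times, counting one exposure after each Update. That word is the *result*. Settling takes between $M$ and $Mq^b$ Updates.

Let $w_0$ be the result of settling a source from some state. Define the *labelled words* as the smallest set of pairs $(w,v)$ satisfying two rules:

- $(w_0,0)$ is a labelled word.
- Suppose $(y_k,v_k)$ are labelled words for $0\le k<\kappa$, and $v=1+\min_kv_k\le K-1$. If settling a non-source from some state with inboxes $(y_k)$ has result $w$, then $(w,v)$ is a labelled word.

There are at most $Kq^b$ labelled words. Every label $0,\dots,K-1$ occurs, as one sees by giving all ports the same input. List the labelled words so that each has a derivation from earlier ones, and fix these derivations.

Build a graph $\mathcal H$ with $\kappa$ agents for each labelled word, numbered as copies $0,\dots,\kappa-1$. Copies of $(w_0,0)$ are sources. Port $k$ of each copy of any other $(w,v)$ leads to copy $k$ of the input $(y_k,v_k)$ in its derivation. This graph is simple and acyclic. By induction along the list, every copy of $(w,v)$ has distance $v$.

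Initialize every agent with the starting state and inboxes of its derivation, and make each outbox equal to its inbox. In slot $m\le M$, each agent Updates once per step until the $m$-th exposure of its word, and then idles. At the end of the slot, all edges are Written and then Read.

These transfers change no buffer, so every agent follows its derivation. Every instruction occurs in each slot. A step that would otherwise be empty can be filled with a Read.

Likewise, if port $k$ of an additional agent leads to copy $k$ of $(w,v)$, its inbox can be held at $w$ throughout these $M$ slots while A2 holds.

### B.2 An Agent That Reads Itself

Consider an auxiliary non-source agent whose ports all lead to itself. We first describe a sequence of instructions for it, without regard to time. Each inbox will hold a labelled word, whose label is invisible to the agent. Initially all labels are $K-1$.

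To *refresh* a port is to Write it and then Read it. When the least inbox label is $v\le K-2$, define the following operation.

> **Advance.** Settle the agent and label the result $v+1$. Refresh every port whose inbox has label $v$.

The result is a labelled word, and the least inbox label becomes $v+1$.

Port 0 is never used for transfers. Divide the other ports into *levels* $0,\dots,h$, each consisting of two *banks* of $b$ ports.

For $0\le u\le h+1$, a call $\operatorname{Run}(u)$ has a *target* word $w$ with label $u$. The target is $w_0$ if $u=0$, and otherwise the result of the Advance just performed.

The call $\operatorname{Run}(h+1)$ Advances until all inbox labels are $K-1$, and then ends. For $u\le h$, the call $\operatorname{Run}(u)$ proceeds as follows.

1. Write $w$ to every port of one bank of level $u$. This bank is *loaded*, and the other is *collecting*. For $u=0$, place $w_0$ in these outboxes initially instead.
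2. Perform a *round* of $b$ *excursions*, one for each loaded port. An excursion Reads that port, giving its inbox label $u$, then Advances, and then calls $\operatorname{Run}(u+1)$.

   Keep a pointer $r$, equal to 1 at the start of the round. After every Advance of the round, including those in nested calls, test whether $r\le b$ and the result agrees with $w$ in cell $r$. If so, Write cell $r$ on all collecting ports and increase $r$ by one.
3. If $r=b+1$ after the round, the round *succeeds*: exchange the roles of the banks and return to step 2. Otherwise Write the remaining cells of the collecting ports, refresh all ports of level $u$, and end the call.

A round thus spends $b$ stored copies of $w$ while trying to assemble $b$ new ones from words with larger labels.

We check that the procedure is well defined. By downward induction on $u$, every completed excursion leaves all inboxes and the exposed word with label $K-1$. Only the opening Read of an excursion can lower a label. Hence any port with label below $K-1$ is the opening port of an excursion still in progress.

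Consequently, an Advance never refreshes a collecting port or an unread loaded port. A successful round therefore leaves $w$ in all collecting outboxes, and each loaded port holds $w$ when it is Read. At that Read, all other labels are at least $u$, so the next Advance produces label $u+1$.

**Lemma B.2.** If a call $\operatorname{Run}(u)$ ends, its target and the results of its Advances together contain at least $b+h+1-u$ distinct symbols.

*Proof.* For $u=h+1$, the target has $b$ symbols. Let $u\le h$, and assume the claim for $u+1$.

In the last round, the pointer moved fewer than $b$ times. It therefore stayed at some $r\le b$ throughout one of the $b$ excursions. No result in that excursion contains the symbol $(r,w[r])$.

These results are the target and the results of a completed call $\operatorname{Run}(u+1)$, so they contain at least $b+h-u$ symbols. The target $w$ contributes one more. ∎

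Only $b+h$ symbols exist, so $\operatorname{Run}(0)$ never ends. Some call must therefore complete $2M+1$ successful rounds, since otherwise every call would end, by downward induction on $u$.

Stop the first time this happens, and let $u$ be the level of that call. Every call nested in it has had at most $2M+1\le3M$ rounds.

### B.3 Fitting the Rounds into Slots

Keep rounds $2,\dots,2M+1$ of the selected call, and group them into $M$ consecutive pairs.

One round contains at most $b(3bM)^{h-u}$ calls of $\operatorname{Run}(h+1)$. Split its Advances at the ends of these calls. In each part, the least label increases by one per Advance, so the part has fewer than $K$ Advances. A round therefore has at most

$$A=Kb^{h+1}(3M)^h$$

Advances.

There are six kinds of transfer: a refresh in an Advance, loading, an opening Read, a collecting Write, completion of a partial Write, and a final refresh. Between successive settlings, each port undergoes each kind at most once. The exposed word is then constant, so different ports can be treated in parallel, in six steps.

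A pair of rounds thus takes at most

$$2\big(AMq^b+6(A+1)\big)\le14AMq^b\le\tfrac73K(6bM)^{h+1}\le L$$

steps. Assign one slot to each pair.

Call the ports of levels $u,\dots,h$ *live*. In every slot, the agent Updates and every live port is fully Written and Read. Indeed, a port of level $u$ is loaded in one of the two rounds, so it is Read and then refreshed by an Advance. A port of a higher level is refreshed whenever a call of that level ends.

The remaining ports, including port 0, are *frozen*. Their inboxes have label $K-1$ after round 1, and they are not Read during the selected rounds. Writes to them have no effect on the agent, so we discard those Writes.

### B.4 The Two Executions

We remove the self-loops by the covering argument for anonymous networks [13]. Add agents $a_0,\dots,a_{\kappa-1}$ to $\mathcal H$.

- A live port $k$ of $a_i$ leads to $a_{(i+k)\bmod\kappa}$.
- A frozen port $k$ with inbox word $y$ leads to copy $k$ of $(y,K-1)$.

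Port 0 is frozen, so the graph is simple and every $a_i$ has a neighbor at distance $K-1$. Every edge leaving $\{a_0,\dots,a_{\kappa-1}\}$ leads to such a neighbor. Hence each $a_i$ has distance exactly $K$.

Give all $a_i$ the state and live buffers that the auxiliary agent has after round 1. Replace each subsequent instruction by its $\kappa$ copies, executed consecutively in the same queue. After each such group, all $a_i$ again agree with the auxiliary agent. Run $\mathcal H$ and the frozen ports as in Section B.1. Every instruction occurs in every slot, and this is the second execution of the proposition.

Slot $M$ contains an Advance from label $h$ to label $h+1$. Let $\xi$ be the state at the end of its settling. Every $a_i$ is in state $\xi$ at some time greater than $(M-1)L$.

For the first execution, add a single agent to $\mathcal H$. Give it the state and labelled inboxes from which that Advance began, and connect its ports to the corresponding copies. Its distance is $h+1$. Spread its settling over $M$ slots, as for the agents of $\mathcal H$. At time $ML$, it is in state $\xi$.

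Finally, suppose the protocol is finite-state, with state sets $X_S$ for sources and $X$ for the other agents. Choose $M>\max\{|X_S|,|X|q^{2b\kappa}\}$ and then any admissible $p$.

Every settling now ends on a cycle of the update map with fixed inboxes. The agents of $\mathcal H$, and the added agent of the first execution, can go once around their cycles in every further slot.

Among the $M+1$ slot boundaries of the second execution, two have the same state and live buffers of the auxiliary agent. Repeat the slots between them forever, and choose the Advance defining $\xi$ within these slots. Both executions then visit $\xi$ infinitely often. This proves Proposition B.1. ∎

## Appendix C. Proof of Theorem 5.1: Buffer Length for ABF

### C.1 Upper Bound

The unary code gives $b=K-1$. For the other term, we use the standard random construction of cover-free families.

Set every bit of $K$ codewords to 1 independently with probability $1/(c+1)$. Fix one value and at most $c$ others. A given cell is 1 for the first value and 0 for all the others with probability at least $1/(e(c+1))$.

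There are at most $K^{c+1}$ such choices. By the union bound, $b=\lceil e(c+1)^2\ln K\rceil$ permits a code in which no codeword is a mixture of at most $c$ others. Decoding every non-codeword as $K-1$ makes it $c$-safe. Take $c=3p+1$ and apply Lemma 3.2.

### C.2 A Mixture Produces a Periodic Execution

**Lemma C.1.** Suppose $E(v)$ is a mixture of $E(u_1),\dots,E(u_k)$, where $v+3\le u_1<\dots<u_k\le K-1$ and $k\le p-5$. Then coded ABF fails to converge under a $p$-schedule on a graph satisfying A1 with $k+3$ agents.

*Proof.* Take a source and agents $a,z,g_1,\dots,g_k$, each with an edge of weight $K$ to the source. Add edges $(a,z)$ and $(z,g_l)$ of weight 1, and edges $(g_l,a)$ of weight $u_l-v-2\ge1$. Every non-source has distance $K$. Initialize the source and the buffers on edges to it correctly, and execute their instructions at every step.

Track the triple $(m_{az},d_a,(d_{g_l})_l)$. Its entries are *low* (L) when they equal $E(v)$, $v+1$ and $(u_l-1)_l$, respectively. They are *high* (H) when they equal $E(K-1)$, $K$ and $(K)_l$. Define four moves:

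- $\mathsf A$: Read $(a,z)$ and Update $a$.
- $\mathsf B$: Write and Read all $(g_l,a)$, then Update all $g_l$.
- $\mathsf C$: Write and Read all $(z,g_l)$, Update $z$, then Write $(a,z)$.
- $\mathsf D$: For $l=k,\dots,1$, Write and Read $(z,g_l)$, Update $z$, then Write the cells of $(a,z)$ in which $E(u_l)$ agrees with $E(v)$.

They give the cycle

$$\mathrm{LHH}\xrightarrow{\mathsf A}\mathrm{LLH}\xrightarrow{\mathsf C}\mathrm{HLH}\xrightarrow{\mathsf B}\mathrm{HLL}\xrightarrow{\mathsf A}\mathrm{HHL}\xrightarrow{\mathsf D}\mathrm{LHL}\xrightarrow{\mathsf B}\mathrm{LHH}.$$

To check $\mathsf D$, note that $\mathsf C$ left $E(K-1)$ in every inbox $y_{zg_l}$. Agent $z$ therefore takes the values $u_k,\dots,u_1$ in turn, and the partial Writes assemble $E(v)$.

Move $\mathsf D$ takes $k$ steps, and every other move takes one. The period is $k+5\le p$ and contains every instruction. In each period, $d_a$ takes the value $v+1<K$. ∎

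### C.3 Counting

We adapt Ruzsa's argument [16] to ordered families. Suppose the code ensures convergence. For each multiple $v$ of 3 in $\{0,\dots,K-1\}$, let $F_v$ be the set of symbols of $E(v)$. These are at least $K/3$ nonempty subsets of a set of size $n=2b$. By Lemma C.1, no $F_v$ is covered by at most $2s$ sets with larger indices.

Scan the indices in decreasing order. Select $F_v$ if it has more than $n/s$ elements outside the sets already selected. At most $\min\{s,n\}$ sets are selected.

For an unselected $F_v$, the elements outside the previously selected sets form a nonempty set of size at most $n/s$. Split it into at most $s$ nonempty parts of size at most $\tau=\lceil n/s^2\rceil$. Some part is contained in no set with a larger index, since otherwise $2s$ such sets would cover $F_v$.

Assign that part to $v$. Different indices receive different parts, so

$$\frac K3\le n+\sum_{j=1}^{\tau}\binom nj\le2\sum_{j=1}^{\tau}\binom nj .$$

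If $n\le s^2$, then $\tau=1$ and $b\ge K/12$. Otherwise $n/s^2\le\tau\le\min\{n,2n/s^2\}$, and

$$K\le6\Big(\frac{en}{\tau}\Big)^{\tau}\le6(es^2)^{2n/s^2}\le(es^2)^{4n/s^2}.$$

The last inequality uses $(es^2)^{2n/s^2}\ge e^2>6$. Substituting $n=2b$ gives $b\ge s^2\ln K/(8\ln(es^2))$. ∎
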